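# Which Inequalities Does the p-Cone Procedure Derive in Finitely Many Iterations?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Starting from a polytope in the unit cube, the p-cone procedure of Burer and Chen generates convex sets that converge to the integer hull. We ask which valid inequalities it obtains exactly, after finitely many iterations. We give a complete answer for the basic procedure, in which $1<p<\infty$, all variables are lifted at every iteration, and neither symmetry nor semidefiniteness is imposed. For an inequality that is not valid at the start, the answer is an explicit polyhedral condition on the feasible 0-1 points where it is tight, and it does not involve $p$. An inequality with one tight point is always obtained, and one with affinely dependent tight points never is. For rational data and fixed $p$, an inequality is obtained within polynomially many iterations or not at all.

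It follows that the basic procedure obtains at most one new facet of a full-dimensional integer hull. On the edge relaxation of the stable set problem, it converges finitely exactly for bipartite graphs and odd cycles. Moreover, on any given polytope, any number of iterations with one $p\in(1,\infty)$ is dominated by finitely many iterations with any other.

**Keywords:** Integer programming, lift-and-project, p-order cone programming, finite convergence, intersection cuts

## 1 Introduction

We study the 0-1 integer program

$$\min\{c^Tx : x\in P\cap\{0,1\}^n\},\tag{1}$$

where $P\subseteq[0,1]^n$ is a polytope. Let $F$ be its feasible set and $P^{01}$ the convex hull of $F$. The procedures of Lovász and Schrijver (1991) and Balas et al. (1993) multiply the constraints of $P$ by those of the cube, linearize, and project. Both reach $P^{01}$ within $n$ iterations.

Burer and Chen (2009) replace the cube by the $p$-norm ball through its vertices. They prove that the resulting relaxations converge to $P^{01}$ and become tighter as $p$ grows. They also give an example in which $n$ iterations do not suffice. (We cite their results as numbered in the manuscript of June 2008.)

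Convergence in the limit does not say whether the bound on (1) is ever exact, or whether a given facet of $P^{01}$ is ever found. The same is true of the convergence theorem of Kojima and Tunçel (2000) for general successive relaxations, and of the iteration bounds of Kojima and Takeda (2001), which concern a prescribed accuracy.

The closest precedent is in mixed-integer programming. Repeated split closures of a rational polytope converge to the mixed-integer hull (Del Pia and Weismantel, 2012), yet some valid inequalities are never reached (Cook et al., 1990). Basu et al. (2012) and Del Pia (2012) characterize finite split rank for classes of cuts through the integer points on the boundary of a lattice-free set. We know of no comparable result for the p-cone procedure.

This paper gives such a characterization (Theorem 2.2.1). It concerns the *basic procedure*: $1<p<\infty$, every variable is lifted at every iteration, and, as in Burer and Chen's definition, the lifted matrix need not be symmetric. Suppose (1) is feasible and its LP bound is not exact. Then the theorem has the following consequences.

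- If (1) has a unique optimal solution, the bound becomes exact after finitely many iterations.
- If the optimal solutions are affinely dependent, it never does.
- If the optimal solutions agree in at least one variable, the bound becomes exact if and only if they are the vertices of a simplex that is a face of $P$.

The remaining cases are also decided by the theorem, and they involve the center of the cube. For example, a full-dimensional $P^{01}$ has at most one facet that the procedure can add to $P$. That facet is a spherical intersection cut in the sense of Balas (1971), taken from a cone whose apex is the center.

Section 2 restates the procedure and gives the characterization. Sections 3 and 4 prove its two directions, and Section 4 also bounds the number of iterations. Section 5 treats facets, finite convergence, stable sets, and the role of $p$. Section 6 examines what carries over to other variants of the procedure, and Section 7 concludes.

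### 1.1 Notation and terminology

Except in examples, we use the coordinates $y=2x-e$, where $e$ is the all-ones vector, and keep the names $P$, $F$ and $P^{01}$. The cube is then $[-1,1]^n$, its center is the origin, and $F=P\cap\{\pm1\}^n$. The circumscribed ball is

$$B_p:=\{z\in\Re^n:\|z\|_p\le n^{1/p}\},$$

and $q$ satisfies $p^{-1}+q^{-1}=1$. We write conv, aff and span for the convex, affine and linear hulls.

An affine function $g$ is *valid* for a set if $g\ge0$ on that set. The *tight set* of a function valid for $F$ is the set of its zeros in $F$. For $\emptyset\ne V\subseteq F$, we let $Q(V)$ be the smallest face of $P$ containing $V$, which may be $P$ itself.

## 2 The Procedure and the Characterization

In this section, we put one iteration into a convenient form and state the main theorem.

### 2.1 Certificates

A *multiplier* is an affine function $m(z)$ valid for $B_p$. Let $C$ be a compact convex subset of the cube. A *certificate* for a point $\bar y$ over $C$ is a bilinear form $L(m,g)$, defined on pairs of affine functions $m(z)$ and $g(y)$, such that

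$$L(1,1)=L(z_j,y_j)=1,\qquad L(z_j,1)=L(1,y_j)=\bar y_j\qquad\forall\ j,\tag{2}$$

$$L(m,g)\ge0\quad\text{for every multiplier $m$ and every $g$ valid for $C$.}\tag{3}$$

In particular, $L(1,g)=g(\bar y)$ and $L(m,1)=m(\bar y)$. Let $N_p(C)$ be the set of points that have a certificate.

This is the operator $N_{(p,\mathcal J)}$ of Burer and Chen with $\mathcal J=\{1,\dots,n\}$, in the form given in their Section 2.2. In terms of their variables $(x,X)$, the matrix $[L(z_j,y_k)]$ is $4X-2xe^T-2ex^T+ee^T$. Condition (3) extends from any description of $C$ to all valid functions by taking nonnegative combinations, adding nonnegative constants, and passing to limits.

The set $N_p(C)$ is compact and convex, lies in $C$, and contains $C\cap\{\pm1\}^n$. A certificate over $C$ is also one over any larger set, so $N_p$ is monotone. We write $P_k:=N_p^k(P)$ and call $f$ *derived* if it is valid for some $P_k$.

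For $v\in\{\pm1\}^n$, define

$$t_v(z):=1-v^Tz/n.$$

Then $t_v+t_{-v}=2$, and $t_v$ is positive on the cube except at $v$.

**Proposition 2.1.1.** *Let $1\le p<\infty$, and let $v,w\in\{\pm1\}^n$ be distinct.*

*(a) The multipliers vanishing at $v$ are the nonnegative multiples of $t_v$.*

*(b) If $p>1$, then $t_v+t_w\ge 2/(qn)$ on $B_p$.*

*Proof.* The $p$-norm is differentiable at $v$, with gradient a positive multiple of $v$. This proves (a). For (b), the vector $v+w$ has at most $n-1$ nonzero entries. Hölder's inequality therefore gives, for $z\in B_p$,

$$(v+w)^Tz/n\le2(1-1/n)^{1/q}\le2-2/(qn).\qquad\square$$

**Proposition 2.1.2.** *Let $V\subseteq\{\pm1\}^n$, and suppose that*

$$y=\sum_{v\in V}\ell_v(y)\,v+\sum_i g_i(y)\,w_i\qquad\forall\ y\in\Re^n,$$

*where the $\ell_v$ are affine, the $g_i$ are valid for $C$, and $w_i\in\Re^n$. Put*

$$h:=\sum_{v\in V}\ell_v-1+\sum_i\|w_i\|_\infty\, g_i.$$

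*Then every certificate for $\bar y$ over $C$ satisfies $\sum_{v\in V}L(t_v,\ell_v)\le h(\bar y)$.*

*Proof.* By (2) and bilinearity,

$$1=\frac1n\sum_jL(z_j,y_j)=\sum_{v\in V}L(1-t_v,\ell_v)+\sum_iL(w_i^Tz/n,\,g_i).$$

Since $\|z\|_1\le n$ on $B_p$, each $\|w_i\|_\infty-w_i^Tz/n$ is a multiplier. Hence the last sum is at most $\sum_i\|w_i\|_\infty g_i(\bar y)$. □

### 2.2 Admissible sets

Let $V$ be nonempty and affinely independent. There are unique affine functions $\lambda_v$ on $\operatorname{span}V$, one for each $v\in V$, such that

$$\lambda_v(w)=\delta_{vw}\quad(w\in V),\qquad y=\sum_{v\in V}\lambda_v(y)\,v\quad(y\in\operatorname{span}V).\tag{4}$$

If $V$ is linearly independent, they are the linear coordinates. Otherwise $\operatorname{span}V=\operatorname{aff}V$, and they are the barycentric coordinates.

We define *admissible* subsets of $F$ by induction on cardinality. The empty set is admissible. A nonempty set $V$ is admissible if:

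- **(A1)** $V$ is affinely independent;
- **(A2)** $Q(V)\subseteq\operatorname{span}V$;
- **(A3)** for each $v\in V$, at least one of the following holds:
  - (i) $\lambda_v\ge0$ on $Q(V)$;
  - (ii) $\lambda_v>0$ on $(F\cap Q(V))\setminus V$, and $V\setminus\{v\}$ is admissible.

For instance, $V$ is admissible whenever $\operatorname{conv}V$ is a simplex and a face of $P$. The definition does not involve $p$, and it depends on $P$ only through the face $Q(V)$.

**Theorem 2.2.1.** *Let $P$ be a polytope in the cube and let $1<p<\infty$. Suppose $f$ is valid for $F$ but not for $P$. Then the basic procedure derives $f$ if and only if the tight set of $f$ is admissible.*

*Suppose also that $p$ is fixed, $f$ is rational, and $P$ is given by rational inequalities. If $f$ is derived, then it is valid for $P_k$ with $k$ polynomial in the encoding length of $P$ and $f$.*

#### 2.2.1 Example

Consider examples (3) and (18) of Burer and Chen, intersected with $[0,1]^2$.

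The first has the constraints $x_1+2x_2\le2.5$ and $3x_1+x_2\le2.5$. Its integer hull is the edge of $P$ from $(0,0)$ to $(0,1)$. The inequality $x_1\le0$ therefore has an admissible tight set, and the procedure converges finitely for every $p\in(1,\infty)$.

The second has the constraints $x_1+2x_2\le2.5$ and $2x_1+x_2\le2.5$. The missing facet $x_1+x_2\le1$ has tight set $V=\{(1,0),(0,1)\}$. Here $Q(V)=P$, whereas $V$ and the center lie on a line. So (A2) fails and the facet is never derived.

## 3 Necessity

In this section, we prove that admissibility is necessary. The argument applies to every $p\in[1,\infty)$.

### 3.1 A single iteration

Let $C$ be a compact convex subset of the cube and let $\emptyset\neq V\subseteq C\cap\{\pm1\}^n$. Denote by $\mathcal T(C,V)$ the cone of functions that are valid for $C$ and vanish on $V$. Denote their common zero set by $A(C,V)$. It is an affine subspace of $\operatorname{aff}C$, and every coordinate that is constant on $V$ is constant on it.

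The next proposition says that an iteration can enlarge $\mathcal T(C,V)$ only in a very special situation.

**Proposition 3.1.1.** *If $\mathcal T(N_p(C),V)\ne\mathcal T(C,V)$, then there are functions $\ell_v$, $v\in V$, valid for $C$, such that*

$$\ell_v(w)=\delta_{vw}\quad(w\in V),\qquad y=\sum_{v\in V}\ell_v(y)\,v\quad(y\in A(C,V)).$$

*Proof.* If $V=\{v\}$, then $A(C,V)=\{v\}$ and we take $\ell_v=1$. So assume $|V|\ge2$, and choose $f\in\mathcal T(N_p(C),V)\setminus\mathcal T(C,V)$.

We first obtain an identity of Fritz John type. Regard functions of $y$ as functions on $\operatorname{aff}C$, and define

$$L_0(m,g):=\frac1{|V|}\sum_{v\in V}m(v)g(v).$$

This is a certificate for the centroid of $V$, and $L_0(1,f)=0$. Fix norms on the two spaces of affine functions. Let $\mathcal S$ be the compact set of pairs $(m,g)$ with $m$ a multiplier, $g$ valid for $C$, and both of norm one. Let $\mathcal Z\subseteq\mathcal S$ be the set where $L_0=0$.

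In the space of biaffine functions of $(z,y)$, let $E$ be the span of the functions $1-z_jy_j$ and $z_j-y_j$. Let $K$ be the convex hull of $-f(y)$ and the products $m(z)g(y)$ with $(m,g)\in\mathcal Z$. The set $K$ is compact.

We claim that $K$ meets $E$. Otherwise some linear functional $W$ vanishes on $E$ and is positive on $K$. View $W$ as a bilinear form. It is positive on an open neighborhood of $\mathcal Z$ in $\mathcal S$, and $L_0$ is bounded away from zero outside that neighborhood. Hence $L_0+\varepsilon W$ satisfies (3) for small $\varepsilon>0$. After scaling, it also satisfies (2) for some $\bar y$. Then $\bar y\in N_p(C)$, but $f(\bar y)<0$ because $W(1,f)<0$. This contradiction proves the claim.

Consider a pair $(m,g)\in\mathcal Z$. It satisfies $m(v)g(v)=0$ for all $v\in V$. If $g(v)>0$ for some $v\in V$, then $m$ is a positive multiple of $t_v$ by Proposition 2.1.1(a), and so $g$ vanishes on $V\setminus\{v\}$. Collecting these terms, we can write a point of $K\cap E$ as

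$$\sum_{v\in V}t_v(z)\ell_v(y)+\sum_{i\in I}m_i(z)g_i(y)-\alpha f(y)=\sum_j\big[\mu_j(1-z_jy_j)+a_j(z_j-y_j)\big].\tag{5}$$

The terms have the following properties:

- $\alpha\ge0$, the set $I$ is finite, and the $m_i$ are nonzero multipliers;
- each $g_i$ belongs to $\mathcal T(C,V)$ and is nonzero on $\operatorname{aff}C$;
- each $\ell_v$ is valid for $C$, vanishes on $V\setminus\{v\}$, and is zero unless $\beta_v:=\ell_v(v)>0$;
- if all $\beta_v$ vanish and $I=\emptyset$, then $\alpha>0$.

Setting $y=v$ in (5) and comparing coefficients of $z_j$ gives

$$\beta_v/n=\mu_j-a_jv_j\qquad\forall\ v\in V,\ \forall\ j.\tag{6}$$

Comparing the same coefficients for $y\in A(C,V)$ gives

$$\frac1n\sum_{v\in V}\ell_v(y)\,v_j=\mu_jy_j-a_j.\tag{7}$$

Call an index $j$ *fixed* if $v_j$ is the same for all $v\in V$, and *free* otherwise. At least one index is free. We distinguish three cases.

*Case 1: all $\beta_v$ vanish.* By (6), $\mu_j=a_j=0$ for free $j$. For fixed $j$, the $j$-th term on the right of (5) equals $\mu_j(1+v_jz_j)(1-v_jy_j)$. Define $b_j=-v_j$ for fixed $j$ and $b_j=0$ for free $j$. Then $b$ is interior to $B_p$, so every $m_i(b)>0$. Setting $z=b$ in (5) yields

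$$\sum_{i\in I}m_i(b)\,g_i=\alpha f.$$

Evaluate this at a relative interior point of $C$ where $f<0$. Every $g_i$ is positive there, so $I=\emptyset$ and $\alpha=0$. Thus this case cannot occur.

*Case 2: some $\beta_v>0$, and $V$ is not of the form $\{v,-v\}$.* By (6), $\beta_v=\beta_w$ whenever $v$ and $w$ agree in some coordinate. If $V$ contains an antipodal pair, a third point of $V$ agrees with each member of the pair somewhere. Hence all $\beta_v$ are equal, and we scale them to $1$.

For free $j$, (6) gives $a_j=0$ and $\mu_j=1/n$. For fixed $j$ and $y\in A(C,V)$, it gives

$$\mu_jy_j-a_j=v_j(\mu_j-a_jv_j)=y_j/n.$$

So the right side of (7) is $y_j/n$ for every $j$, as required.

*Case 3: some $\beta_v>0$, and $V=\{v,-v\}$.* By (6), all $\mu_j$ equal $(\beta_v+\beta_{-v})/(2n)>0$, and $a$ is a multiple of $v$. Then (7) shows that $A(C,V)\subseteq\operatorname{span}\{v\}$. The functions $t_{-v}/2$ and $t_v/2$ therefore have the properties required of $\ell_v$ and $\ell_{-v}$. □

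### 3.2 The iterated procedure

**Lemma 3.2.1.** *Suppose $f$ is derived, is not valid for $P$, and has tight set $V\ne\emptyset$. Then $V$ satisfies (A1) and (A2), and each $\lambda_v$ agrees on $Q(V)$ with a derived function $\ell_v$.*

*Proof.* Let $k$ be the least index with $\mathcal T(P_{k+1},V)\ne\mathcal T(P,V)$. Then $A(P_k,V)=A(P,V)=\operatorname{aff}Q(V)$. Apply Proposition 3.1.1 to $C=P_k$. The equations $\ell_v(w)=\delta_{vw}$ give (A1), and the representation of $y$ gives (A2).

If $V$ is linearly independent, that representation forces $\ell_v=\lambda_v$ on $Q(V)$. Otherwise $Q(V)\subseteq\operatorname{aff}V$, where affine functions are determined by their values on $V$. □

*Proof of necessity in Theorem 2.2.1.* We use induction on the size of the tight set $V$. The empty set is admissible, so let $V\ne\emptyset$. By the lemma, only (A3) remains. Put $Q:=Q(V)$, and choose $s_0$ valid for $P$ with $Q=P\cap\{s_0=0\}$.

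Suppose $\lambda_v$ is negative somewhere on $Q$. Then $|V|\ge2$. The function $\ell_v+s_0$ is derived and is not valid for $P$. Its tight set is

$$U=\{w\in F\cap Q:\lambda_v(w)=0\}\supseteq V\setminus\{v\}.$$

We have $\lambda_v\ge0$ on $F\cap Q$ because $\ell_v$ is derived. So if $U=V\setminus\{v\}$, the induction hypothesis gives (A3)(ii).

Suppose instead that $|U|\ge|V|$. By (4), $U\subseteq\operatorname{span}(V\setminus\{v\})$, a space of dimension at most $|V|-1$. By Lemma 3.2.1, $U$ is affinely independent and $Q(U)\subseteq\operatorname{span}U$. It follows that $\operatorname{aff}U=\operatorname{span}U$ has dimension $|V|-1$.

Thus $Q(U)$ is a face of $Q$ of dimension $|V|-1$ on which $\lambda_v$ vanishes. Since $\lambda_v(v)=1$ and $\dim Q\le|V|$, it is a facet of $Q$. Then $\lambda_v$ cannot change sign on $Q$, a contradiction. □

## 4 Sufficiency and the Number of Iterations

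An error bound that tends to zero does not by itself prove a tight inequality. We need a bound that also vanishes at the tight points. We build one in three stages, for no tight points, one tight point, and a simplex of tight points.

Throughout this section, $1<p<\infty$, $R$ is a polytope in the cube, $R_k:=N_p^k(R)$, and

$$\theta:=1-\frac{1}{4qn(n+1)^2}.$$

We make no attempt to optimize this constant.

### 4.1 No tight points

Let $\Phi(y):=\sum_j\sqrt{1-y_j^2}$. Potentials of this form are familiar from the study of polarizing martingales (Arıkan, 2009). If $g$ is valid for $R\cap\{\pm1\}^n$, then $g+M\Phi\ge0$ at the vertices of $R$ for large $M$. By concavity, the inequality then holds on all of $R$.

**Lemma 4.1.1.** *If $M\geq 0$ and $g\ge-M\Phi$ on $R$, then $g\ge-M\theta^k\Phi\ge-nM\theta^k$ on $R_k$.*

*Proof.* Assume the bound on $R_k$, and let $L$ be a certificate for $\bar y$ over $R_k$. Choose $j$ maximizing $1-\bar y_j^2$, and put $\eta:=1/(n+1)$. The functions $m^\pm(z)=1\pm\eta(z_j-\bar y_j)$ are multipliers with $L(m^\pm,1)=1$. By (3), the points $y^\pm$ with coordinates $L(m^\pm,y_i)$ belong to $R_k$. Their midpoint is $\bar y$, and $y_j^\pm=\bar y_j\pm\eta(1-\bar y_j^2)$. Hence

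$$\sqrt{1-(y_j^\pm)^2}=\sqrt{1-\bar y_j^2}\,\sqrt{(1\mp\eta\bar y_j)^2-\eta^2}\le\sqrt{1-\bar y_j^2}\,\Big(1\mp\eta\bar y_j-\frac{\eta^2}4\Big).$$

Using concavity in the other coordinates, we obtain

$$\tfrac12\big(\Phi(y^+)+\Phi(y^-)\big)\le\Big(1-\frac{\eta^2}{4n}\Big)\Phi(\bar y)\le\theta\,\Phi(\bar y).$$

Averaging the bounds at $y^+$ and $y^-$ completes the induction. □

Suppose $f$ is valid for $F$ with empty tight set. Then $f-\sigma$ is valid for $F$ for some $\sigma>0$. Applying the lemma to $f-\sigma$ on $P$ shows that $f$ is valid for $P_k$ once $nM\theta^k\le\sigma$.

### 4.2 One tight point

**Lemma 4.2.1.** *Let $v\in\{\pm1\}^n$ and $M\ge0$. If $g\ge-M\Phi$ and $g\ge-Mt_v$ on $R$, then $g\ge-n^2M\theta^k\,t_v$ on $R_k$.*

*Proof.* Assume the bound on $R_k$, and let $L$ be a certificate for $\bar y$ over $R_k$. Put $d_j(y):=1-v_jy_j$, and let $v'$ be $v$ with its $j$-th sign reversed. Then $t_{v'}=t_v+2v_jz_j/n$, and (2) gives $L(v_jz_j,d_j)=-d_j(\bar y)$. So the inequality $L(t_{v'},d_j)\ge0$ reads

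$$L(t_v,d_j)\ge\tfrac2n\,d_j(\bar y).\tag{8}$$

Averaging over $j$ gives $L(t_v,t_v)\ge\frac2nt_v(\bar y)$, and hence $L(t_{-v},t_v)\le2(1-\frac1n)t_v(\bar y)$. Now apply Lemma 4.1.1 to the first term below and the induction hypothesis to the second:

$$\begin{aligned}g(\bar y)&=\tfrac12L(t_v,g)+\tfrac12L(t_{-v},g)\\&\ge-\Big[\tfrac n2+n^2\big(1-\tfrac1n\big)\Big]M\theta^k\,t_v(\bar y)\ \ge\ -n^2M\theta^{k+1}\,t_v(\bar y).\qquad\square\end{aligned}$$

### 4.3 A simplex of tight points

**Lemma 4.3.1.** *Let $R\cap\{\pm1\}^n=F$ and $\emptyset\ne V\subseteq F$. Suppose $s$ and $\ell_v$, $v\in V$, are valid for $R$ and satisfy:*

*(a) $\ell_v(w)=\delta_{vw}$ for $w\in V$, and $R\cap\{s=0\}=\operatorname{conv}V$;*

*(b) every certificate for a point $\bar y$ over $R$ has $\sum_{v\in V}L(t_v,\ell_v)\le s(\bar y)$.*

*Then every $f$ that is valid for $F$ with tight set $V$ is valid for some $R_k$.*

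*Proof.* Choose $\sigma>0$ such that $g:=f-\sigma s$ is valid for $F$. For $\emptyset\ne U\subseteq V$, put

$$s_U:=s+\sum_{v\in V\setminus U}\ell_v.$$

The zero set of $s_U$ in $R$ is $\operatorname{conv}U$. By checking the vertices of $R$, we find $M\ge1$ such that, on $R$ and for all $v\in V$,

$$g\ge-M\Phi,\qquad g\ge-Mt_v,\qquad g\ge-Ms,\qquad t_v\le Ms_{\{v\}}.$$

Put $A_d:=n^2M^2(6qn)^{d-1}$. We claim that

$$g\ge-A_{|U|}\,\theta^k\,s_U\quad\text{on }R_k\qquad\forall\ k\ge0,\ \ \forall\ \emptyset\ne U\subseteq V.\tag{9}$$

For $|U|=1$, this follows from Lemma 4.2.1. For $k=0$, it follows from $s\le s_U$.

Assume (9) for $k$. Let $d:=|U|\ge2$, and let $L$ be a certificate for $\bar y$ over $R_k$. For $v\in U$, the inequality $L(t_{-v},s_U)\ge0$ gives $L(t_v,s_U)\le2s_U(\bar y)$. Hypothesis (b) gives $L(t_v,\ell_v)\le s_U(\bar y)$. Since $s_{U\setminus\{v\}}=s_U+\ell_v$, we conclude that

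$$L(t_v,g)\ge-3A_{d-1}\theta^k\,s_U(\bar y).\tag{10}$$

Choose distinct $v,w\in U$, and put

$$m:=1-\tfrac14(t_v+t_w)=\tfrac14(t_{-v}+t_{-w}),\qquad\gamma:=\frac1{2qn}.$$

By Proposition 2.1.1, both $m$ and $1-\gamma-m$ are multipliers. Therefore

$$L(m,g)\ge-A_d\theta^kL(m,s_U)\ge-(1-\gamma)A_d\theta^k\,s_U(\bar y).\tag{11}$$

Combining (10) and (11), and using $3A_{d-1}=\gamma A_d$, we get

$$g(\bar y)=\tfrac14L(t_v,g)+\tfrac14L(t_w,g)+L(m,g)\ge-\big(1-\tfrac\gamma2\big)A_d\theta^k\,s_U(\bar y).$$

Since $1-\gamma/2\le\theta$, this proves (9).

Taking $U=V$ gives $f\ge(\sigma-A_{|V|}\theta^k)\,s$ on $R_k$. Thus $f$ is valid for $R_k$ as soon as

$$k\ge4qn(n+1)^2\ln(A_{|V|}/\sigma).\tag{12}$$

□

### 4.4 The general case

*Proof of sufficiency in Theorem 2.2.1.* We show by induction on $|V|$ that every function valid for $F$ with admissible tight set $V$ is derived. Section 4.1 covers $V=\emptyset$.

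Let $V\neq\emptyset$ and $Q:=Q(V)$. Let $g_i\ge0$ be those defining inequalities of $P$ that are tight on all of $V$. Their common zero set is $\operatorname{aff}Q$. With $s_0:=\sum_ig_i$, we have $Q=P\cap\{s_0=0\}$.

Extend each $\lambda_v$ affinely to $\Re^n$, and add a large multiple of $s_0$ to obtain $\ell_v$. Under (A3)(i), $\ell_v$ is valid for $P$. Under (A3)(ii), it is valid for $F$ and has the admissible tight set $V\setminus\{v\}$. In both cases it is derived.

By (4), the map $y-\sum_v\ell_v(y)v$ vanishes on $\operatorname{aff}Q$. It therefore equals $\sum_ig_i(y)w_i$ for suitable vectors $w_i$. Let $h$ be the function of Proposition 2.1.2. That proposition shows that $h$ becomes valid one iteration after all the $\ell_v$ do. So some $P_k$ is contained in the polytope

$$R(V):=\{y\in P:\ h(y)\ge0,\ \ \ell_v(y)\ge0\ \ \forall\ v\in V\}.$$

Put $s:=s_0+h$, which vanishes on $V$. A zero $y$ of $s$ in $R(V)$ lies in $Q$ and satisfies $\sum_v\ell_v(y)=1$, so it lies in $\operatorname{conv}V$. This verifies hypothesis (a) of Lemma 4.3.1. Hypothesis (b) follows from Proposition 2.1.2. The lemma and the monotonicity of $N_p$ now show that $f$ is derived.

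*The number of iterations.* Suppose the data are rational. The functions $\ell_v$, $h$ and $s$ depend only on $P$ and $V$, and $|V|\le n+1$. They are obtained by solving linear systems and comparing values at vertices of $P$. They can therefore be chosen with encoding length bounded by one polynomial in that of $P$, uniformly in $V$ (Schrijver, 1986, Chapters 3 and 10). The same then holds for the vertices of $R(V)$.

Consequently, $\ln M$ and $\ln(1/\sigma)$ can be taken polynomial in the encoding length of $P$ and $f$. This applies both in Section 4.1 and in (12).

Let $T_d$ be the least $k$ such that $P_k\subseteq R(V)$ for every admissible $V$ with $|V|\le d$, where $R(\emptyset):=P$. Applying these bounds to the functions $\ell_v$ shows that $T_d-T_{d-1}$ is polynomially bounded. Summing over $d\le n+1$, and applying the bound once more to $f$, completes the proof. □

## 5 Consequences

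Throughout this section, we consider the basic procedure with $1<p<\infty$.

### 5.1 Exact bounds

The statements about (1) in the introduction follow from the next corollary, with $f$ equal to the objective function minus its optimal value.

**Corollary 5.1.1.** *Let $f$ be valid for $F$ but not for $P$, with tight set $V\neq\emptyset$.*

*(a) If $|V|=1$, then $f$ is derived.*

*(b) If $V$ is affinely dependent, then $f$ is not derived.*

*(c) Suppose $0\notin\operatorname{aff}Q(V)$, which holds if some coordinate is constant on $V$. Then $f$ is derived if and only if $\operatorname{conv}V$ is a simplex and a face of $P$.*

*Proof.* Only the necessity in (c) needs an argument. Let $V$ be admissible and put $Q:=Q(V)$. Since $\operatorname{aff}V\subseteq\operatorname{aff}Q\subsetneq\operatorname{span}V$, the set $V$ is linearly independent and $\operatorname{aff}Q=\operatorname{aff}V$.

We may assume $|V|\ge2$. If (A3)(ii) holds for $v$, then $Q(V\setminus\{v\})$ lies in $\operatorname{span}(V\setminus\{v\})$. It is thus a facet of $Q$ on which $\lambda_v$ vanishes, so (A3)(i) holds too. Hence all $\lambda_v$ are nonnegative on $Q$, and $Q=\operatorname{conv}V$. □

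### 5.2 Facets and finite convergence

Suppose $P^{01}$ is full-dimensional. Call a facet of $P^{01}$ *central* if it is a simplex and its inequality is the only facet inequality violated by the center of the cube. There is at most one central facet.

**Theorem 5.2.1.** *Let $P^{01}$ be full-dimensional.*

*(a) A derived facet inequality that is not valid for $P$ defines the central facet.*

*(b) If $P\ne P^{01}$, then $P_k=P^{01}$ for some $k$ if and only if:*

- *$P^{01}$ has a central facet $G$;*
- *all other facet inequalities of $P^{01}$ are valid for $P$; and*
- *each facet of $G$ is a face of $P$ or lies in a facet of $P^{01}$ whose hyperplane contains the center.*

*Proof.* (a) Let $f$ define the facet, and let $V$ be its tight set. Since $f$ changes sign on $P$, we have $Q(V)=P$. By (A1) and (A2), $V$ is a basis of $\Re^n$. By (A3), all $\lambda_v$ are nonnegative on $F$. All points of $F$ have the same Euclidean norm, so (4) and the triangle inequality give $\sum_v\lambda_v\ge1$ on $F$. After scaling, then, $f=\sum_v\lambda_v-1$ and $f(0)<0$.

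Let $f'$ define another facet, and let $y$ be a relative interior point of that facet. Then $y=\tau y'$ with $\tau>1$ and $y'\in\operatorname{conv}V$. Hence $0\le f'(y')=(1-1/\tau)f'(0)$, so the center satisfies $f'$.

(b) By (a), the first two conditions are necessary. Assume them, and let $V$ be the vertex set of $G$. Then $V$ is a basis, $G$ is defined by $f=\sum_v\lambda_v-1$, and $Q(V)=P$. So convergence is finite exactly when (A3) holds.

For $v\in V$, let $f_v$ define the other facet containing $V\setminus\{v\}$, scaled so that $f_v(v)=1$. Comparing values on $V\cup\{0\}$ gives

$$\lambda_v=f_v+f_v(0)\,f,\qquad f_v(0)\ge0.$$

If $f_v(0)=0$, then (A3)(i) holds for $v$.

Suppose $f_v(0)>0$. Then $\lambda_v>0$ on $F\setminus V$, so (A3)(ii) holds if $\operatorname{conv}(V\setminus\{v\})$ is a face of $P$. Conversely, either alternative in (A3) makes $\lambda_v$ vanish on $Q(V\setminus\{v\})$. The function $f_v$, being valid for $P$, vanishes there too, and hence so does $f$. Thus

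$$Q(V\setminus\{v\})\subseteq P^{01}\cap\{f=f_v=0\}=\operatorname{conv}(V\setminus\{v\}).\qquad\square$$

The hyperplane in (a) passes through the points where the rays of the cone generated by $V$ meet the circumscribed sphere. This is the intersection cut mentioned in the introduction.

### 5.3 Stable sets

For a graph on $n$ nodes, let $P=\{x\in[0,1]^n:x_i+x_j\le1\text{ for each edge }ij\}$.

**Corollary 5.3.1.** *The inequality of a chordless odd cycle is derived if and only if the cycle is the whole graph. The procedure converges finitely if and only if the graph is bipartite or is an odd cycle.*

*Proof.* Let $D$ be the node set of a chordless cycle of length $2r+1$. Let $V$ be the set of incidence vectors of its $2r+1$ maximum stable sets.

Suppose some node lies outside $D$. The function

$$f:=r-\sum_{j\in D}x_j+\sum_{j\notin D}x_j\tag{13}$$

has tight set $V$, on which some coordinate is constant. At the centroid of $V$, the only tight constraints of $P$ are $x_j\ge0$ for $j\notin D$. So $Q(V)$ contains the point that equals $1/2$ on $D$ and $0$ elsewhere, and $f<0$ at that point. By Corollary 5.1.1(c), $f$ is not derived. Neither is the cycle inequality, which implies $f\ge0$ on $P$.

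Suppose the cycle is the whole graph. Each maximum stable set misses exactly one edge, and every edge slack $1-x_i-x_j$ vanishes at the center. The edge slacks are therefore the functions $\lambda_v$. Proposition 2.1.2 yields $\sum_v\lambda_v\ge1$ in one iteration, and this is the cycle inequality.

Finally, every nonbipartite graph has a chordless odd cycle. For bipartite graphs $P=P^{01}$, and for an odd cycle only the cycle inequality is missing (Schrijver, 2003). □

If only the variables in $D$ are lifted, the same one-iteration argument gives the cycle inequality in any graph. Lifting more variables can therefore raise the number of iterations needed from one to infinity.

### 5.4 A converse to monotonicity in p

Proposition 3.3.2 of Burer and Chen shows that raising $p$ tightens each iteration. Among exponents in $(1,\infty)$, this gain can always be recovered by iterating longer.

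**Theorem 5.4.1.** *Let $P$ be a polytope in the cube, and let $1<p<p'<\infty$. For every $k$, there is a $k'$ such that $N_p^{k'}(P)\subseteq N_{p'}^k(P)$.*

*Proof.* Say that a polytope $R'$ is *attained* from $R$ if $N_p^j(R)\subseteq R'\subseteq R$ for some $j$. This relation is transitive, and a finite intersection of polytopes attained from $R$ is attained from $R$. It suffices to show that, from every polytope $R$ in the cube, some polytope contained in $C:=N_{p'}(R)$ is attained. We use induction on $\dim R$, the empty case being trivial.

Let $\mathcal C$ be the compact set of affine functions on $\operatorname{aff}R$ that have norm one and are valid for $C$. Fix $f\in\mathcal C$. By Theorem 2.2.1, the exponents $p$ and $p'$ derive the same functions, so $R_f:=R\cap\{f\ge0\}$ is attained. Its face $G:=R\cap\{f=0\}$ has smaller dimension than $R$. By induction, a polytope $G'\subseteq N_{p'}(G)\subseteq C$ is attained from $G$.

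Let $g\ge0$ be one of finitely many inequalities defining $G'$. By Theorem 2.2.1, either $g$ is valid for $G$, or it is valid for $G\cap\{\pm1\}^n$ with an admissible tight set. Take $M$ large. In the first case, $g+Mf$ is valid for $R_f$. In the second, it is valid for $R_f\cap\{\pm1\}^n$ with the same tight set, which remains admissible because $G$ is a face of $R_f$. In both cases $g+Mf$ is derived from $R_f$.

Adding these inequalities to $R_f$ gives an attained polytope $R'_f$, each vertex of which lies in $C$ or has $f>0$. Hence all members of $\mathcal C$ sufficiently close to $f$ are valid for $R'_f$. Finitely many such neighborhoods cover $\mathcal C$, and the intersection of the corresponding polytopes lies in $C$. □

The theorem fails for $p'=\infty$. That procedure reaches $P^{01}$ in $n$ iterations, while the second example of Section 2.2.1 never does so for finite $p$.

## 6 Other Variants of the Procedure

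Burer and Chen allow a different exponent $p_k$ and index set $\mathcal J^k$ at each iteration. With index set $\mathcal J$, the multipliers are the affine functions of $z_{\mathcal J}$ that are valid for the circumscribed ball in $\Re^{\mathcal J}$. Their Theorem 4.0.2 states that the iterates decrease to $P^{01}$ if every index belongs to infinitely many $\mathcal J^k$. Our conclusion about unique optima holds in this generality.

**Proposition 6.0.1.** *Let $p_k\in[1,\infty]$ be arbitrary, and let every index belong to infinitely many $\mathcal J^k$. If $f$ is valid for $F$ with tight set $\{v\}$, then $f$ is valid for some iterate.*

*Proof.* Let $d_j=1-v_jy_j$, and choose $\sigma>0$ such that $g:=f-\sigma\sum_jd_j$ is valid for $F$. By convergence, $g\ge-\sigma$ on all sufficiently late iterates. Also, $g\ge-\sum_j\kappa_jd_j$ on $P$ for some $\kappa\ge0$.

Consider a late iteration with index set $\mathcal J$, and put $t:=|\mathcal J|^{-1}\sum_{j\in\mathcal J}d_j(z)$. Both $t$ and $2-t$ are multipliers. As in (8), $L(t,d_j)\ge2d_j(\bar y)/|\mathcal J|$ for $j\in\mathcal J$, while $L(t,d_j)\ge0$ for the other indices. Apply the two bounds on $g$ to the respective terms of

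$$g(\bar y)=\tfrac12L(t,g)+\tfrac12L(2-t,g).$$

This shows that, on the next iterate, each $\kappa_j$ with $j\in\mathcal J$ may be replaced by

$$\Big(1-\frac1{|\mathcal J|}\Big)\kappa_j+\frac{\sigma}{2|\mathcal J|}.$$

Thus every $\kappa_j$ tends to $\sigma/2$. Once all of them are at most $\sigma$, the function $f$ is valid. □

Imposing symmetry or semidefiniteness only tightens the iterates. The sufficiency statement and iteration bound of Theorem 2.2.1 therefore remain true for those variants. Necessity survives in a weaker form.

**Proposition 6.0.2.** *Let $1\le p<\infty$, lift all variables, and require certificates to be symmetric and positive semidefinite. Let $\emptyset\neq V\subseteq F$ be such that each of its points is an affine combination of the others. If the centroid of $V$ is interior to $P$, then it is interior to every iterate.*

*Proof.* Suppose the centroid is interior to an iterate $C$. A nonzero function valid for $C$ is positive at some point of $V$, and hence, by hypothesis, at two. A nonzero multiplier vanishes at no more than one point of $V$. So the form $L_0$ of Section 3.1 is positive on $\mathcal S$.

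For every $w\in\{\pm1\}^n$ and small $\varepsilon>0$, the form $(1-\varepsilon)L_0(m,g)+\varepsilon\,m(w)g(w)$ is therefore a symmetric positive semidefinite certificate. Thus the centroid can be moved toward every vertex of the cube within the next iterate. □

The full necessity statement does depend on the absence of symmetry. Take a graph on four nodes with a triangle on $\{1,2,3\}$, and put $S:=x_1+x_2+x_3$. The functions $m_i:=1-2x_i+S+x_4$ are multipliers, and modulo the equations $x_j^2=x_j$,

$$\sum_{i=1}^3m_i\,(1-S+x_i)+2m_4\,x_4=3(1-S+x_4).$$

So one symmetric iteration derives the function (13), which the basic procedure never derives.

## 7 Conclusions

We have determined which inequalities the basic p-cone procedure derives in finitely many iterations for $1<p<\infty$. The answer does not depend on $p$. All these balls have the same unique supporting hyperplane at each vertex of the cube, which limits what can be derived. Strict convexity then suffices to derive everything that this limit allows.

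For optimization, ties between optimal solutions are the only obstacle to an exact bound. For describing a full-dimensional integer hull, the procedure adds at most one facet. Complete characterizations remain open for $p=1$, for general index sets, and for the symmetric and semidefinite variants.

## References

E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory*, 55(7):3051–3073, 2009.

E. Balas. Intersection cuts—a new type of cutting planes for integer programming. *Oper. Res.*, 19(1):19–39, 1971.

E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Math. Program.*, 58:295–324, 1993.

A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Math. Oper. Res.*, 37(1):21–40, 2012.

S. Burer and J. Chen. A p-cone sequential relaxation procedure for 0-1 integer programs. *Optim. Methods Softw.*, 24(4–5):523–548, 2009.

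W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.*, 47:155–174, 1990.

A. Del Pia. On the rank of disjunctive cuts. *Math. Oper. Res.*, 37(2):372–378, 2012.

A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Math. Program.*, 135:397–412, 2012.

M. Kojima and A. Takeda. Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res.*, 26(3):519–542, 2001.

M. Kojima and L. Tunçel. Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim.*, 10(3):750–778, 2000.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1:166–190, 1991.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin, 2003.
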